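# Testing Graph Clusterability: Tight Bounds in the Number and Size of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many queries are needed to tell a graph that splits into $k$ clusters of inner conductance $\varphi_{\rm in}$ from a graph that contains $k+1$ disjoint sets of outer conductance $\varphi_{\rm out}$, each holding a $\beta/(k+1)$ fraction of the volume. Let $\gamma=\varphi_{\rm out}/\varphi_{\rm in}^2$. Chiplunkar, Kapralov, Khanna, Mousavifar and Peres (FOCS'18) solved this problem for $\gamma\le 1/480$ with $\mathrm{poly}(k,1/\beta,1/\varphi_{\rm in},\log m)\cdot m^{1/2+O(\gamma)}$ queries on $m$-edge graphs. Under the same hypothesis, and for $k\le\beta n$, we give a tester that makes
$$\tilde O\Big(\varphi_{\rm in}^{-2}\sqrt{nk/\beta}\,(\beta m/k)^{O(\gamma)}\Big)$$
queries on $n$-vertex graphs with arbitrary degrees.

We also show that $\sqrt{nk/\beta}\,(\beta n/k)^{\Omega(\varphi_{\rm out})}$ queries are necessary on $4$-regular graphs. For constant conductances and bounded degree, the query complexity is therefore $(k/\beta)(\beta n/k)^{1/2+\Theta(\varphi_{\rm out})}$ up to logarithmic factors. The lower bound is proved by a percolation argument.

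## 1 Introduction

One of the first things one wants to know about a large graph is how many clusters it has. A cluster is a set of vertices that is hard to cut, as measured by conductance. Listing the clusters takes linear time, but counting them may take much less.

For one cluster this is expansion testing. Goldreich and Ron [GR02] showed that it requires $\Omega(\sqrt n)$ queries. Kale and Seshadhri [KS11] and Nachmias and Shapira [NS10] separated conductance $\varphi$ from $\gamma\varphi^2$ with $n^{1/2+O(\gamma)}$ queries on bounded degree graphs. Czumaj, Peng and Sohler [CPS15] treated $k$ clusters, with an extra logarithmic gap between the conductances. Chiplunkar et al. [CKK+18] removed that gap, allowed arbitrary degrees, and proved that an exponent above $1/2$ is unavoidable.

Their tester leaves two questions open. The first is the price of many clusters. Its parameters give about $k^{12.5}\beta^{-4.5}m^{1/2+4800\gamma}$ random walks, so it stops being sublinear when $k$ is a small power of $n$. The accompanying lower bound concerns only $k=1$. The second question, raised in [CKK+18], is whether the number of edges can be replaced by the number of vertices. We answer both.

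### 1.1 Problem Statement

Graphs are undirected, have vertex set $V=[n]$ and $m$ edges, and, as in the analysis of [CKK+18], have no isolated vertices. Loops and parallel edges are allowed as long as no vertex occurs more than four times in one adjacency list. We write $\mathrm{vol}(S)=\sum_{x\in S}\deg(x)$.

**Definition 1 (Conductance).** The *external conductance* of $C\subseteq V$ is $|E(C,V\setminus C)|/\mathrm{vol}(C)$. Its *internal conductance* is the minimum of $|E(S,C\setminus S)|/\mathrm{vol}(S)$ over $S\subseteq C$ with $0<\mathrm{vol}(S)\le \mathrm{vol}(C)/2$, and is $1$ if $|C|=1$.

**Definition 2 ([CKK+18]).** In **PartitionTesting**$(k,\varphi_{\rm in},\varphi_{\rm out},\beta)$, where $\varphi_{\rm in},\beta\in(0,1]$, one must distinguish two cases.

1. YES: $V$ has a partition into at most $k$ sets of internal conductance at least $\varphi_{\rm in}$.
2. NO: $V$ contains $k+1$ disjoint sets, each of volume at least $\beta\,\mathrm{vol}(V)/(k+1)$ and external conductance at most $\varphi_{\rm out}$.

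**Queries and Complexity.** An algorithm knows $n$. It may ask for a uniformly random vertex, for the degree of a vertex, or for the $i$-th neighbor of a vertex. Only queries are counted. The notation $\tilde O$ hides a fixed power of $\log n$.

### 1.2 Algorithmic Results

**Theorem 1.** *Let $\gamma=\varphi_{\rm out}/\varphi_{\rm in}^2\le 1/480$. There is an algorithm for* **PartitionTesting**$(k,\varphi_{\rm in},\varphi_{\rm out},\beta)$ *that, with probability at least $2/3$, returns the correct answer within*
$$\tilde O\Big(\varphi_{\rm in}^{-2}\big(\sqrt{nk/\beta}+k/\beta\big)(1+\beta m/k)^{221\gamma}\Big)$$
*queries.*

The term $k/\beta$ matters only if $k>\beta n$. Otherwise the bound is at most $\tilde O(\varphi_{\rm in}^{-2}\sqrt{k/\beta}\;n^{1/2+O(\gamma)})$, whatever the density of the graph.

Theorem 1 follows from a counting algorithm that is not given $k$. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the normalized Laplacian.

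**Theorem 2.** *Let $\gamma\le1/480$ and $\mu\in(0,1]$. There is an algorithm that, given $\mu,\varphi_{\rm in},\varphi_{\rm out}$, outputs an integer $\hat k$ with the following property. For every graph and every $k\ge1$, with probability at least $0.9$ it makes*
$$\tilde O\Big(\varphi_{\rm in}^{-2}\big(\sqrt{n/\mu}+1/\mu\big)(1+\mu m)^{221\gamma}\Big)$$
*queries, and:*

1. *if $k<n$ and $\lambda_{k+1}\ge\varphi_{\rm in}^2/2$, then $\hat k\le k$;*
2. *if there are $k$ disjoint sets of volume at least $\mu\,\mathrm{vol}(V)$ and external conductance at most $\varphi_{\rm out}$, then $\hat k\ge k$.*

In particular, if the graph is partitioned into clusters meeting the volume bound and both conductance bounds, then $\hat k$ is the exact number of clusters.

### 1.3 Lower Bound Results

**Theorem 3.** *For each fixed $\varphi_{\rm out}\in[0,1/16)$ there are $c,M_0>0$ such that the following holds. Let $k\ge1$ and $0<\beta\le1/2$, and let $n$ be a multiple of $2k$ with $\beta n/k\ge M_0$. Every algorithm solving* **PartitionTesting**$(k,1/16,\varphi_{\rm out},\beta)$ *with probability $2/3$ on $4$-regular $n$-vertex graphs needs*
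$$c\,\sqrt{nk/\beta}\;(\beta n/k)^{\varphi_{\rm out}/64}$$
*queries in the worst case.*

**Corollary 1.** *In the setting of Theorem 3, for every sufficiently small constant $\varphi_{\rm out}\ge 0$, the query complexity is $(k/\beta)(\beta n/k)^{1/2+\Theta(\varphi_{\rm out})}$ up to powers of $\log n$.*

We do not determine the constant in $\Theta(\varphi_{\rm out})$, and we make no claim of optimality as $\varphi_{\rm in}\to0$.

### 1.4 Our techniques

#### 1.4.1 Algorithms

We keep the central idea of [CKK+18]: sample seed vertices, and count the large eigenvalues of the Gram matrix of their random walk distributions. Throughout this outline we ignore logarithms and factors $m^{O(\gamma)}$.

**The main challenge.** With $s\approx k/\beta$ seeds, our budget is $\sqrt{n/s}$ walks per seed on average. Most pairs of seeds then have no collision, so the Gram matrix must be estimated in operator norm rather than entry by entry. There are two obstacles. First, a YES instance may contain tiny clusters. A seed near one has a huge collision probability, and the noise in its row exceeds the signal of an ordinary cluster. Second, clusters of equal volume may have very different numbers of vertices, so different seeds need different numbers of walks.

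**Our main algorithmic ideas.** A small pilot sample tells each seed how low the degrees of its endpoints go. This fixes its number of walks, and endpoints of still lower degree are discarded. A seed with a very large collision probability is removed from the matrix and *counted as a cluster by itself*.

In the NO case the removal is harmless, since deleting a row destroys at most one large singular value. In the YES case both steps could raise the count, and an error of one is fatal. Our key lemma (Lemma 5) shows that whenever troublesome seeds are likely to occur, the bottom eigenspace has many more dimensions that the sample misses altogether. These unused dimensions pay for the troublesome seeds.

#### 1.4.2 The lower bound

We plant a set of $M$ vertices with small conductance in a random regular graph. The likelihood ratio of an explored subgraph is close to the partition function of a two-color spin system. Its Fortuin–Kasteleyn expansion [FK72] bounds the ratio from below by the success probability of a simple experiment: percolate the subgraph, color the components independently, and check that the color counts are typical.

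The explored subgraph is almost a forest, so percolation leaves only an $M^{-\Omega(\varphi_{\rm out})}$ fraction of it in large components. This makes the experiment succeed. Using a one-sided bound on likelihood ratios of good transcripts is the H-coefficient method of Patarin [Pat08].

### 1.5 Related Work

Silwal and Tidor [ST18] obtained a tester for $k=2$ concurrently with [CKK+18]. Gluch et al. [GKL+21] built clustering oracles with polynomial overhead in $k$.

The closest later work is by Kapralov, Kochetkova and Wrzos-Kaminska [KKW26], who showed that about $\sqrt{n/k}$ walks per vertex suffice for a clustering oracle. Up to factors $n^{O(\gamma\log(1/\varphi_{\rm out}))}$, they use $\sqrt{nk}$ preprocessing time and approximate $k$ multiplicatively in time $\sqrt{n/k}$. Their input is promised to be regular and to consist of well separated expanders of comparable size. Neither case of **PartitionTesting** has that structure, and for large $k$ their estimate does not separate $k$ from $k+1$.

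Kapralov and Kochetkova [KK26] also confront collisions caused by small clusters. They use filtered trees of walks to answer same-cluster queries in regular graphs. Peng and Shen [PS26] extend the noisy parity lower bound of [CKK+18] to the detection of induced expanders of linear size. Our procedure for sampling seeds follows Eden, Mossel and Rubinfeld [EMR21].

## 2 Preliminaries

Let $A$ and $D$ be the adjacency and degree matrices, and let $L=I-D^{-1/2}AD^{-1/2}$. We write $\mathbb 1_x$ for a standard basis vector, $\|\cdot\|$ for the Euclidean and operator norms, and $\sigma_j$ for the $j$-th largest singular value. Two standard facts are used freely:

- $|\sigma_j(Y)-\sigma_j(Y')|\le\|Y-Y'\|$;
- $\sigma_{j+f}(Y)\le\sigma_j(Y')$ if $Y'$ is obtained from $Y$ by deleting $f$ rows.

**Fact 1 ([CKK+18, Section 3.1]).** (a) A YES instance with $k<n$ has $\lambda_{k+1}\ge\varphi_{\rm in}^2/2$.

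(b) Let $C_1,\dots,C_k$ be disjoint sets of external conductance at most $\varphi_{\rm out}$. Let $U$ be the matrix whose orthonormal columns $u_j$ equal $\sqrt{\deg(x)/\mathrm{vol}(C_j)}$ at $x\in C_j$ and vanish elsewhere. Then every unit vector $f$ in the range of $U$ has $f^\top Lf\le2\varphi_{\rm out}$.

**Fact 2 (Matrix Chernoff and Bernstein bounds [Tro12]).** (a) Let $Y$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\alpha$. Then
$$\Pr[\lambda_{\min}(Y)\le\lambda_{\min}(\mathbb EY)/2]\le d\,e^{-\lambda_{\min}(\mathbb EY)/(8\alpha)},$$
and $\Pr[\|Y\|\ge u]\le d\,2^{-u/\alpha}$ for $u\ge6\|\mathbb EY\|$.

(b) Let $Z_j$ be independent centered $d\times d$ matrices of norm at most $\alpha$. If $\sum\mathbb EZ_jZ_j^\top$ and $\sum\mathbb EZ_j^\top Z_j$ have norm at most $v$, then
$$\Pr\Big[\big\|\textstyle\sum Z_j\big\|\ge u\Big]\le2d\exp\Big(-\frac{u^2/2}{v+\alpha u/3}\Big).$$

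Put $\ell=\lceil C_0\ln n\rceil$ for a large absolute constant $C_0$. "With high probability" means with failure probability $n^{O(1)}e^{-\Omega(\ell)}$, where the implied constants do not depend on $C_0$. We assume that $n$ exceeds a large constant, since otherwise the whole graph can be read.

## 3 Algorithm for PartitionTesting

This section proves Theorems 1 and 2. If $\mu<n^{-2}$, we read the graph with $O(1/\mu)$ queries and output the number of eigenvalues of $L$ that are at most $2\varphi_{\rm out}$. This is correct by Fact 1(b). So assume $\mu\ge n^{-2}$.

Seeds are drawn using the following lemma, proved in the appendix.

**Lemma 1.** *With $\tilde O(\sqrt{n/\mu})$ queries and with probability $1-O(1/\ell)$, one can compute a number $\hat v$ and a sampler for a distribution $\mathcal P$ on $V$ such that $\pi(x):=\deg(x)/\hat v$ satisfies $\pi/2\le\mathcal P\le2\pi$. Each independent sample costs $\tilde O(1+\sqrt{\mu n})$ expected queries.*

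We condition on success, so that $1/2\le\pi(V)\le2$. Set
$$N=\ell^8+\mu\hat v,\quad t=\lceil8\varphi_{\rm in}^{-2}\ln N\rceil,\quad\theta=(1-\varphi_{\rm out})^t,\quad w=\lceil\ell^2/\theta^2\rceil,\quad s=\lceil w/\mu\rceil .$$
Since $\varphi_{\rm out}\le\gamma\le1/480$, we have $\theta^{-2}\le2N^{17\gamma}$. Hence
$$\ell^2\le w\le3\ell^2N^{17\gamma}\le\sqrt N,\qquad\theta^2\ge\ell^2/w,\qquad s\le n^{O(1)}.\tag{1}$$

Let $p_a$ be the endpoint distribution of a $t$-step lazy random walk from $a$, and let $K=(I-L/2)^t$. Define
$$z_x=(s\pi(x))^{-1/2},\qquad b_a(x)=z_xp_a(x).$$
Then $z_x^2\le N/w$. Since $K_{ax}=\sqrt{\pi(a)/\pi(x)}\,p_a(x)$, we also have $b_a=z_aK\mathbb 1_a$.

### 3.1 The algorithm under an oracle assumption

**Algorithm 1: Count**$(G,\mu,\varphi_{\rm in},\varphi_{\rm out})$

1. Draw independent seeds $a_1,\dots,a_s$ from $\mathcal P$.
2. Run $w^4$ pilot walks of length $t$ from each $a_i$. Let $h_i$ be the maximum of $1$ and the values $z_x$ at their endpoints.
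3. Obtain a set $J\subseteq[s]$ and a matrix $\hat A$ from the oracle described below.
4. Return $\hat k=(s-|J|)+\#\{j:\sigma_j(\hat A)\ge\theta^2/16\}$.

Let $\bar b_i$ be $b_{a_i}$ with all coordinates $x$ satisfying $z_x>h_i$ set to zero. Let $B$ and $\bar B$ be the matrices with rows $b_{a_i}$ and $\bar b_i$, and let $\bar B_J$ consist of the rows of $\bar B$ indexed by $J$. The oracle may return any *valid* pair $(J,\hat A)$, meaning that
$$\{i:\|\bar b_i\|^2\le2w^2\}\subseteq J\subseteq\{i:\|\bar b_i\|^2\le8w^2\},\qquad\|\hat A-\bar B_J\bar B_J^\top\|\le\theta^2/100.\tag{2}$$

**Theorem 4.** *If $\lambda_{k+1}\ge\varphi_{\rm in}^2/2$, then with probability $1-O(1/\ell)$ every valid answer gives $\hat k\le k$.*

**Theorem 5.** *If there are $k$ disjoint sets of volume at least $\mu\,\mathrm{vol}(V)$ and external conductance at most $\varphi_{\rm out}$, then with high probability every valid answer gives $\hat k\ge k$.*

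Both proofs use the next two lemmas. For a vector $v\ge0$ define $\mathrm{mass}(v)=\sum_xv(x)/z_x$, so that $\mathrm{mass}(b_a)=1$.

**Lemma 2.**

(a) $\sum_as\pi(a)\,b_ab_a^\top=K^2$.

(b) *For a fixed $v\ge0$, we have* $\mathbb E\sum_i\langle b_{a_i},v\rangle\le2\,\mathrm{mass}(v)$.

(c) *If possibly random vectors $v_a$ satisfy $0\le v_a\le\kappa b_a$ and $\mathrm{mass}(v_a)\le\eta$, then* $\sum_as\pi(a)\,\mathbb Ev_av_a^\top\preceq\kappa\eta I$.

*Proof.* Part (a) follows from $b_a=z_aK\mathbb 1_a$. Stationarity of $\pi$ gives $\sum_as\pi(a)b_a(x)=1/z_x$, and with $\mathcal P\le2\pi$ this gives (b). For (c), Cauchy–Schwarz yields
$$\langle v_a,f\rangle^2\le\mathrm{mass}(v_a)\sum_xz_xv_a(x)f(x)^2\le\kappa\eta\sum_xz_xb_a(x)f(x)^2 .$$
Multiply by $s\pi(a)$, sum over $a$, and use stationarity again. ∎

Let $\delta_i=b_{a_i}-\bar b_i$ if this vector has mass at most $w^{-3}$, and let $\delta_i=0$ otherwise. The triples $(a_i,h_i,\delta_i)$ are independent and identically distributed.

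**Lemma 3.** *We have $\sum_i\mathbb E\delta_i\delta_i^\top\preceq2w^{-3}I$. With high probability, $\bar b_i=b_{a_i}-\delta_i$ for all $i$.*

*Proof.* The first claim follows from Lemma 2(c) and $\mathcal P\le 2\pi$. For the second, fix $a_i$ and let $h^*$ be the least $h\ge1$ with $p_{a_i}\{x:z_x>h\}\le w^{-3}$. We need $h_i\ge h^*$. If $h^*>1$, then $p_{a_i}\{x:z_x\ge h^*\}>w^{-3}$, so all pilot walks miss this set with probability at most $e^{-w}$. ∎

#### 3.1.1 Proof of Theorem 4 (the YES case)

Let $\Pi$ be the orthogonal projection onto the span of the first $k$ eigenvectors of $L$. Then $\|K(I-\Pi)\|\le e^{-t\varphi_{\rm in}^2/4}\le N^{-2}$, so
$$\|(I-\Pi)b_a\|^2\le N^{-3}/w\quad\text{for all }a.\tag{3}$$

**Lemma 4.** *With high probability, $\|B(I-\Pi)\|\le N^{-3/2}$.*

*Proof.* By Lemma 2(a), the expected outer products of the rows of $B(I-\Pi)$ sum to at most $2N^{-4}I$. Apply Fact 2(a) with $u=N^{-3}$, using (3). ∎

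Let $y_a$ be the restriction of $b_a$ to the coordinates with $b_a(x)>w^2/z_x$. Call $a$ *exceptional* if $\|y_a\|^2>1/w$, and let $X$ be the set of exceptional vertices. This set does not depend on the seeds. The definition of $y_a$ gives
$$\|y_a\|^2\ge w^2\,\mathrm{mass}(y_a),\qquad\|v\|^2\le\|y_a\|^2+w^2\,\mathrm{mass}(v)\quad\text{whenever }0\le v\le b_a.\tag{4}$$

Let $\nu$ be the number of indices $i$ with $a_i\in X$. Let $r$ be the number of singular values of $B\Pi$ that are at least $\theta/10$. Clearly $r\le k$. The key point is that there is room for the exceptional seeds as well.

**Lemma 5.** *With probability $1-O(1/\ell)$, we have $r+\nu\le k$.*

*Proof.* Assume $X\ne\emptyset$. For $a\in X$ put $g_a=y_a/\|y_a\|^2$. By (4),
$$\langle b_a,g_a\rangle=1,\qquad\|g_a\|\le\sqrt w,\qquad 0\le g_a\le wb_a,\qquad\mathrm{mass}(g_a)\le w^{-2}.$$
Lemma 2(c) therefore gives
$$\sum_{a\in X}s\pi(a)\,g_ag_a^\top\preceq I/w.\tag{5}$$

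Let $X'$ consist of those $a\in X$ with $\|Bb_a\|\le\ell$ and $\|Bg_a\|\le\ell w^{-2}$. The norm of a nonnegative vector is at most the sum of its entries. So by Lemma 2(b) and Markov's inequality, each $a\in X$ lies outside $X'$ with probability at most $4/\ell$. Also $\mathbb E\nu\le2s\pi(X)$. Two more applications of Markov's inequality show that, with probability at least $1-16/\ell$,
$$\pi(X')\ge\pi(X)/2\qquad\text{and}\qquad\nu\le\ell s\pi(X)/4.\tag{6}$$
Assume (6) and the conclusion of Lemma 4.

Let $\Pi_1$ project onto the top $r$ right singular vectors of $B\Pi$. These lie in the range of $\Pi$, so $\Pi_2=\Pi-\Pi_1$ is an orthogonal projection of rank $k-r$. For every vector $v$,
$$\|\Pi_1v\|\le\frac{10}\theta\|B\Pi v\|\le\frac{10}\theta\big(\|Bv\|+N^{-3/2}\|v\|\big).$$
Let $a\in X'$. Using $\|b_a\|\le\sqrt N$ and $N\ge w^2$, we get $\|\Pi_1b_a\|\le20\ell/\theta$ and $\|\Pi_1g_a\|\le20\ell/(\theta w^2)$. By (1) and (3),
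$$|\langle\Pi_1b_a,g_a\rangle|\le400/w,\qquad|\langle(I-\Pi)b_a,g_a\rangle|\le N^{-3/2}.$$
Since $\langle b_a,g_a\rangle=1$, it follows that $\langle\Pi_2b_a,\Pi_2g_a\rangle\ge1/2$.

Sum this inequality over $X'$ with weights $s\pi(a)$. Cauchy–Schwarz, Lemma 2(a) and (5) give
$$\frac{s\pi(X')}2\le\sqrt{\mathrm{tr}(\Pi_2K^2)}\cdot\sqrt{\mathrm{tr}(\Pi_2)/w}\le\frac{k-r}{\sqrt w}.$$
As $\sqrt w\ge\ell$, (6) yields $k-r\ge\ell s\pi(X)/4\ge\nu$. ∎

*Proof of Theorem 4.* Assume the conclusions of Lemmas 3, 4 and 5, and let $J_0=\{i:a_i\notin X\}$. For $i\in J_0$, (4) gives $\|\bar b_i\|^2\le2w^2$ and $\|\delta_i\|^2\le2/w$. In particular $J_0\subseteq J$.

Apply Fact 2(a) with $u=\ell/w$ to the independent matrices $\mathbf 1[a_i\notin X]\,\delta_i\delta_i^\top$. With high probability, the matrix with rows $\delta_i$, $i\in J_0$, has norm at most $\sqrt{\ell/w}\le\theta/\sqrt\ell$. Writing $\bar b_i=\Pi b_{a_i}+(I-\Pi)b_{a_i}-\delta_i$, we obtain
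$$\sigma_{r+1}(\bar B_{J_0})\le\theta/10+N^{-3/2}+\theta/\sqrt\ell\le\theta/6 .$$
So $\bar B_J$ has at most $r+|J\setminus J_0|$ singular values above $\theta/6$. Since $1/36+1/100<1/16$, (2) gives
$$\hat k\le(s-|J|)+r+|J\setminus J_0|=r+\nu\le k.\qquad∎$$

#### 3.1.2 Proof of Theorem 5 (the NO case)

Let $C_1,\dots,C_k$ be the given sets, and let $U$ be as in Fact 1(b). Put $v_i=b_{a_i}-\delta_i$, a nonnegative vector of mass at most $1$. Since $s\pi(C_j)\ge s\mu/2\ge w/2$,
$$\|U^\top v_i\|^2=\sum_j\frac{\mathrm{mass}(v_i|_{C_j})^2}{s\pi(C_j)}\le\frac2w .$$

Let $f$ be a unit vector in the range of $U$. The function $\lambda\mapsto(1-\lambda/2)^{2t}$ is convex and decreasing on $[0,2]$, so Jensen's inequality and Fact 1(b) give $\|Kf\|\ge\theta$. By Lemma 2(a), the bound $\mathcal P\ge\pi/2$, Lemma 3 and the triangle inequality,
$$\Big(\sum_i\mathbb E\langle v_i,f\rangle^2\Big)^{1/2}\ge\frac\theta{\sqrt2}-\sqrt{2w^{-3}}\ge\frac\theta2 .$$
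Thus $\sum_iU^\top v_iv_i^\top U$ has expectation at least $(\theta^2/4)I$. By Fact 2(a), it is at least $(\theta^2/8)I$ except with probability $ke^{-w\theta^2/64}\le ke^{-\ell^2/64}$. With Lemma 3, this shows that $\sigma_k(\bar B)^2\ge\theta^2/8$ with high probability.

Consequently $\bar B_J\bar B_J^\top$ has at least $k-(s-|J|)$ singular values of size at least $\theta^2/8$. Since $1/8-1/100>1/16$, (2) gives $\hat k\ge k$. ∎

### 3.2 Lifting the Oracle Assumption

A *sketch* of seed $i$ is a random vector built from $R_i=\lceil w^8h_i\rceil$ fresh $t$-step walks from $a_i$. A walk ending at $x$ contributes $(z_x/R_i)\mathbb 1_x$ if $z_x\le h_i$, and nothing otherwise. The sketch has mean $\bar b_i$. With $c_x=\min(1,z_x)$, every nonzero contribution satisfies
$$z_x/R_i\le c_xw^{-8}.\tag{7}$$

**Algorithm 2: SimulateOracle**

1. For each $i$, compute the inner products of $2\ell+1$ independent pairs of sketches. Put $i$ in $J$ if their median is at most $4w^2$.
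2. Form two independent matrices $Q,Q'$ whose rows are fresh sketches of the seeds in $J$.
3. Return $J$ and $\hat A=Q'Q^\top$.

**Theorem 6.** *With high probability, Algorithm 2 returns a valid answer.*

The proof uses a consequence of Fact 2(b), whose derivation is in the appendix.

**Lemma 6.** *Let $Y$ be a sum of independent entrywise nonnegative square matrices of dimension at most $s$, each with entries summing to at most $\alpha$. Suppose all row and column sums of $\mathbb EY$ are at most $H$, where $H\ge\alpha\ell$. With high probability, $\|Y-\mathbb EY\|\le\sqrt{\alpha H\ell}$ and all row and column sums of $Y$ are at most $2H$.*

*Proof of Theorem 6.* **The set $J$.** By (7), the covariance matrix $\Sigma$ of a sketch of seed $i$ satisfies $\Sigma\preceq w^{-8}\mathrm{diag}(\bar b_i)$. The inner product of two independent sketches has mean $\|\bar b_i\|^2$ and variance
$$\mathrm{tr}(\Sigma^2)+2\bar b_i^\top\Sigma\bar b_i\le w^{-16}\|\bar b_i\|^2+2w^{-8}\|\bar b_i\|^3 .$$
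By Chebyshev's inequality, it is within $\frac14\max(\|\bar b_i\|^2,w^2)$ of its mean with probability at least $0.9$. With high probability all medians are this accurate, which gives the inclusions in (2).

**Row and column sums.** Let $J^*=\{i:\|\bar b_i\|^2\le8w^2\}$. We claim that, with high probability over the seeds and pilot walks,
$$c_x\sum_{j\in J^*}\bar b_j(x)\le w^3\quad(x\in V),\qquad\sum_{j\in J^*}\langle\bar b_i,\bar b_j\rangle\le w^3\quad(i\in J^*).\tag{8}$$
View each expression as a sum over $j\in[s]$ with the factor $\mathbf 1[j\in J^*]$, which depends only on $(a_j,h_j)$. The first has independent terms bounded by $3w$, and its mean is at most $2c_x/z_x\le2$ by Lemma 2(b). For the second, condition on $(a_i,h_i)$. All terms are at most $8w^2$, and those with $j\ne i$ are independent with total mean at most $2$. The scalar case of Fact 2(a) proves (8).

**The Gram matrix.** Condition on seeds and pilot walks satisfying (8), and on a set $J\subseteq J^*$. The matrix $Q\bar B_J^\top$ is a sum of independent nonnegative matrices, one per walk. A counted walk from seed $i$ to $x$ contributes $(z_x/R_i)\mathbb 1_i(\bar B_J\mathbb 1_x)^\top$, whose entries sum to at most $w^{-5}$ by (7) and (8). The mean $\bar B_J\bar B_J^\top$ has row and column sums at most $w^3$. By Lemma 6, with high probability
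$$\|Q\bar B_J^\top-\bar B_J\bar B_J^\top\|\le\sqrt\ell/w,$$
and $Q\bar B_J^\top$ has row and column sums at most $2w^3$. The scalar Chernoff bound and (8) also give $c_x\sum_jQ_{jx}\le2w^3$ for all $x$, with high probability.

Fix such a $Q$ and repeat the argument for $Q'Q^\top$, whose mean is $\bar B_JQ^\top$. Now Lemma 6 applies with $\alpha=2w^{-5}$ and $H=2w^3$, and gives $\|Q'Q^\top-\bar B_JQ^\top\|\le2\sqrt\ell/w$. The total error is at most $3\sqrt\ell/w\le\theta^2/100$, by (1). ∎

*Proof of Theorem 2.* Run Algorithm 1 with Algorithm 2 as its oracle. By Lemma 1 and Theorems 4, 5 and 6, the output is correct with probability $1-O(1/\ell)$.

It remains to count queries. By stationarity, the endpoint of a pilot walk has distribution at most $2\pi$. Bounding a maximum by a sum and using Cauchy–Schwarz,
$$\mathbb Eh_i\le1+2w^4\sum_x\sqrt{\pi(x)/s}\le1+3w^4\sqrt{n/s}.$$
The expected total number of walks is therefore
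$$O\big(\ell w^8(s+w^4\sqrt{ns})\big)=O\big(\ell w^{13}(1/\mu+\sqrt{n/\mu})\big).$$
Each walk costs $O(t)=\tilde O(\varphi_{\rm in}^{-2})$ queries. Drawing the seeds costs $\tilde O(w(1/\mu+\sqrt{n/\mu}))$ expected queries. By (1), $w^{13}=\tilde O((1+\mu m)^{221\gamma})$. Finally, the cost exceeds $\ell$ times its expectation with probability at most $1/\ell$. ∎

*Proof of Theorem 1.* If $k\ge n$ there are no NO instances, and we accept. Otherwise apply Theorem 2 with $\mu=\beta/(k+1)$, and accept exactly when $\hat k\le k$. The YES case follows from Fact 1(a) and part 1. The NO case follows from part 2 applied to $k+1$ sets. ∎

## 4 Lower Bound for the PlantedSet Problem with an Application

We derive Theorem 3 from a lower bound for detecting a single planted set. The notation of Section 3 is not used here.

### 4.1 Preliminaries and notation

Two permutations $\tau_1,\tau_2$ of $[n]$ define a $4$-regular graph in which the adjacency list of $x$ is $\tau_1(x),\tau_1^{-1}(x),\tau_2(x),\tau_2^{-1}(x)$.

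**Fact 3 ([Fri08]).** For independent uniform permutations and every fixed $\epsilon>0$, the second adjacency eigenvalue of this graph is at most $2\sqrt3+\epsilon$ with probability $1-o(1)$.

As $2\sqrt3<3.5$, such a graph has $\lambda_2\ge1/8$, and hence conductance at least $1/16$, with probability $1-o(1)$.

Fix $\varphi\in[0,1/16)$ and let $M\le n/2$. We use two colors, red ($R$) and blue ($B$), with proportions $\rho_R=\rho=M/n$ and $\rho_B=1-\rho$. Define
$$\varepsilon=\frac{\lfloor\varphi M/2\rfloor}{M(1-\rho)},\qquad W(c,c')=(1-\varepsilon)\frac{\mathbf 1[c=c']}{\rho_c}+\varepsilon,$$
$$n_c=n\rho_c,\qquad n_{cc'}=n\rho_c\rho_{c'}W(c,c').$$
Then $n_{RB}=n_{BR}=\lfloor\varphi M/2\rfloor$ and $n_{cc}=n_c-n_{RB}$, so all these numbers are integers. For large $M$ we have $\varphi/4\le\varepsilon\le\varphi$.

**Definition 3.** **PlantedSet**$(n,M,\varphi)$ is the problem of distinguishing two distributions.

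- YES: $\tau_1,\tau_2$ are independent uniform permutations.
- NO: a uniformly random set of $M$ vertices is colored red and the rest blue. Then $\tau_1,\tau_2$ are chosen independently and uniformly among the permutations that, for all $c,c'$, map exactly $n_{cc'}$ vertices of color $c$ to vertices of color $c'$. The colors are hidden.

In the NO case both color classes have external conductance at most $\varphi$.

**Theorem 7.** *There is $\eta=\eta(\varphi)\in(0,1)$ such that the following holds for all large $M$ and all $n\ge2M$. If an algorithm makes at most $q=\lfloor\eta\rho^{-1}M^{1/2+\varphi/64}\rfloor$ queries, its acceptance probabilities in the two cases differ by at most $1/10$.*

Below, $o(1)$ refers to $M\to\infty$ with $\varphi$ and $\eta$ fixed, uniformly in $n\ge2M$.

We will compare sampling with and without replacement. Write $(n)_e=n(n-1)\cdots(n-e+1)$. Consider an urn of $n$ balls in at most four nonempty classes of sizes $m_c$, and a sequence of $e$ classes in which $c$ occurs $e_c$ times. The ratio of its probabilities without and with replacement is
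$$\Lambda=\frac{n^e}{(n)_e}\prod_c\frac{(m_c)_{e_c}}{m_c^{e_c}} .$$

**Lemma 7.** *Let $\Delta_c=e_c-em_c/n$. If $e_c\le m_c/2$ for all $c$, then*
$$|\ln\Lambda|\le\sum_c\Delta_c^2/m_c+10\max_c e_c/m_c .$$

*Proof.* Let $g(u)=\int_0^u\ln(1-y)\,dy$. For $j\le a/2$, comparing a monotone sum with its integral gives $|\ln((a)_j/a^j)-ag(j/a)|\le2j/a$. So $\ln\Lambda$ is within $10\max_c e_c/m_c$ of $\sum_cm_cg(e_c/m_c)-ng(e/n)$. Expand $g$ around $e/n$. The constant terms cancel, the linear terms cancel because $\sum_c\Delta_c=0$, and $|g''|\le2$ on $[0,1/2]$. ∎

### 4.2 Reduction to PartitionTesting

*Proof of Theorem 3.* Let $n'=n/k$ and $M=\lceil\beta n/(k+1)\rceil$. Since $n'$ is even and $\beta\le1/2$, we have $M\le n'/2$. Let $q$ be the bound of Theorem 7 for **PlantedSet**$(n',M,\varphi_{\rm out})$. Then
$$kq=\Omega\big((k/\beta)(\beta n/k)^{1/2+\varphi_{\rm out}/64}\big),$$
so it suffices to rule out a tester making at most $kq/10$ queries.

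Let $\mathcal Y^*$ be the YES distribution conditioned on conductance at least $1/16$. By Fact 3, it is within total variation distance $o(1)$ of the YES distribution. Given an input $G'$, form a disjoint union of $k$ blocks. Place $G'$ in a uniformly random block and fill the others independently from $\mathcal Y^*$. Run the tester on this union, and reject if it attempts more than $q$ queries to $G'$.

If $G'\sim\mathcal Y^*$, the union is a YES instance and is independent of the position of $G'$. The query limit is then exceeded with probability at most $1/10$, so we accept with probability at least $2/3-1/10$.

If $G'$ comes from the NO distribution, its two color classes and the other $k-1$ blocks show that the union is a NO instance. We then accept with probability at most $1/3$. The resulting advantage is at least $7/30-o(1)$, contradicting Theorem 7. ∎

### 4.3 Query Lower Bound for the PlantedSet Problem

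Vertex and degree queries reveal nothing here. We may assume that the algorithm is deterministic and makes exactly $q$ neighbor queries, each revealing a new edge $x\to\tau_j(x)$. A transcript determines a directed graph $H$, consisting of these $q$ labeled edges and their $v\le2q$ endpoints. The transcript occurs exactly when the permutations contain these edges. Note that $q/n\le M^{-1/2+\varphi/64}=o(1)$.

#### 4.3.1 Bounding the Likelihood Ratio

Under a coloring $\chi$ of $H$, the *type* of an edge $x\to y$ is $\chi(x)\chi(y)$. Let $q_j$ be the number of $\tau_j$-edges in $H$. Call $\chi$ *balanced* if each of the following seven counts is within $\sqrt{\eta M}$ of its target:

- the number of red vertices, with target $\rho v$;
- for $j\in\{1,2\}$ and $cc'\ne BB$, the number of $\tau_j$-edges of type $cc'$, with target $q_jn_{cc'}/n$.

The *percolation coloring* of $H$ is generated as follows. Each edge is open independently with probability $1-\varepsilon$. Ignoring directions, each component of open edges is then independently colored red with probability $\rho$, and blue otherwise.

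**Lemma 8.** *There is $C=C(\varphi)$ such that every transcript satisfies*
$$\frac{\Pr_{\rm NO}[H]}{\Pr_{\rm YES}[H]}\ge e^{-C\eta-o(1)}\Pr[\text{the percolation coloring of }H\text{ is balanced}].$$

*Proof.* Fix a coloring $\chi$ of $H$ and a label $j$. Suppose $e_{cc'}$ of the $\tau_j$-edges have type $cc'$, and let $e_{c\cdot}$ and $e_{\cdot c'}$ be the marginal counts. In the YES case $\tau_j$ contains these edges with probability $1/(n)_{q_j}$. In the NO case, given hidden colors that extend $\chi$, the probability is
$$\frac{\prod_{c,c'}(n_{cc'})_{e_{cc'}}}{\prod_c(n_c)_{e_{c\cdot}}\ \prod_{c'}(n_{c'})_{e_{\cdot c'}}}.$$
To see this, first choose the color of the image of every vertex, and then choose a uniform bijection onto each color class. The ratio of the two probabilities is
$$\frac{\Lambda_{\rm type}}{\Lambda_{\rm tail}\Lambda_{\rm head}}\prod_{\tau_j\text{-edges }x\to y}W(\chi(x),\chi(y)),$$
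where the factors $\Lambda$ refer to the sequences of edge types, tail colors and head colors. Similarly, the hidden colors extend $\chi$ with probability $\Lambda_{\rm vertex}\prod_{x\in H}\rho_{\chi(x)}$.

Suppose $\chi$ is balanced. Every nonempty class in these urns has size $\Omega_\varphi(M)$. Every deviation $\Delta_c$ is a signed sum of at most three deviations controlled by balance, so it is at most $3\sqrt{\eta M}$ in absolute value. In particular $e_c/m_c=o(1)$. By Lemma 7, the contribution of $\chi$ to the likelihood ratio is at least
$$e^{-C\eta-o(1)}\prod_{x\in H}\rho_{\chi(x)}\prod_{x\to y}W(\chi(x),\chi(y)).\tag{9}$$
If $\varphi=0$ and $\chi$ uses an empty class, then (9) is zero and the bound is trivial. Unbalanced colorings contribute nonnegative amounts, which we drop.

Now $W(c,c')$ is the expectation of a factor that equals $\mathbf 1[c=c']/\rho_c$ on an open edge and $1$ on a closed edge. For a fixed set of open edges, only colorings that are constant on components survive. A component of color $c$ with $v'$ vertices and $e'\ge v'-1$ open edges has weight $\rho_c^{v'-e'}\ge\rho_c$. Summing (9) over balanced colorings proves the lemma. ∎

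#### 4.3.2 Analysis of the Percolation Coloring

Let $T=\lceil M^{1/4}\rceil$. Call $H$ *sparse* if deleting at most $q/T$ edges turns it into a forest.

**Lemma 9.** *In the YES case, $H$ is sparse with probability $1-o(1)$.*

*Proof.* Each answer is uniform among at least $n-q$ vertices, of which at most $2q$ have been seen or queried. So the expected number of edges that close a cycle is at most $4q^2/n=o(q/T)$. Apply Markov's inequality. ∎

**Lemma 10.** *If $H$ is sparse, its percolation coloring is balanced with probability at least $1-O(\sqrt\eta)-o(1)$.*

*Proof.* Take a spanning forest that omits at most $q/T$ edges, and root its trees. Repeatedly detach a minimal rooted subtree with at least $T$ vertices. Such a subtree has at most $4T$ vertices, and there are at most $2q/T$ detachments. We obtain a spanning forest $F$ that omits at most $3q/T$ edges of $H$ and whose trees have at most $4T$ vertices.

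Let $Z$ be the set of endpoints of omitted edges, so $|Z|\le6q/T$. Call a vertex *bad* if it is joined to $Z$ by an open path in $F$, possibly of length zero. Put $d=\lfloor\frac12\log_5T\rfloor$. At most $5^d\le\sqrt T$ vertices are within distance $d$ of a given $z\in Z$ in $F$. Every other vertex of its tree is joined to $z$ with probability at most $(1-\varepsilon)^{d+1}\le T^{-\varepsilon/4}$. Hence
$$\mathbb E[\#\text{bad vertices}]\le\frac{6q}T\big(\sqrt T+4T^{1-\varepsilon/4}\big)\le30\,qM^{-\varphi/64}.\tag{10}$$
If a vertex is not bad, its open components in $H$ and in $F$ coincide and have at most $4T$ vertices.

Fix one of the seven counts and write it as a sum of indicators $I_i$ over *items*, which are vertices or edges. For a vertex put $p_i=\rho$. For an edge counted with type $cc'$, put $p_i=\rho_c\mathbf 1[c=c']$ if it is open and $p_i=\rho_c\rho_{c'}$ if it is closed. The $p_i$ are independent, and the target is $\sum_i\mathbb Ep_i$.

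Call an item *good* if it involves no bad vertex, and *bad* otherwise. Condition on the set of open edges. Each indicator requires a specified vertex to be red, so its mean is at most $\rho$. Likewise $p_i\le\rho$. For a good item the mean equals $p_i$, because the ends of a closed good edge lie in different components. The deviation from the target is
$$\sum_{i\text{ bad}}(I_i-p_i)+\sum_{i\text{ good}}(I_i-p_i)+\sum_i(p_i-\mathbb Ep_i).$$

We bound the three sums in turn.

- Degrees are at most $4$, so by (10) the first has expected absolute value $O(\rho qM^{-\varphi/64})=O(\eta\sqrt M)$.
- Given the open edges, the second is centered, and each good item shares a component with $O(T)$ others. Its variance is therefore $O(\rho qT)=O(M^{3/4+\varphi/64})=o(M)$.
- The third is centered and has variance at most $\rho^2q=o(M)$.

The expected absolute deviation is thus $(O(\eta)+o(1))\sqrt M$. Markov's inequality and a union bound over the seven counts finish the proof. ∎

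#### 4.3.3 Wrapping Up

*Proof of Theorem 7.* Choose $\eta$ small in terms of $\varphi$, and then $M$ large. By Lemmas 8 and 10, every sparse transcript satisfies $\Pr_{\rm NO}[H]\ge0.95\Pr_{\rm YES}[H]$. By Lemma 9, the total variation distance between the two transcript distributions is
$$\sum_H\big(\Pr\nolimits_{\rm YES}[H]-\Pr\nolimits_{\rm NO}[H]\big)_+\le0.05+o(1)\le1/10.\qquad∎$$

## References

- [CKK+18] A. Chiplunkar, M. Kapralov, S. Khanna, A. Mousavifar, Y. Peres. Testing graph clusterability: algorithms and lower bounds. FOCS 2018. arXiv:1808.04807.
- [CPS15] A. Czumaj, P. Peng, C. Sohler. Testing cluster structure of graphs. STOC 2015.
- [EMR21] T. Eden, S. Mossel, R. Rubinfeld. Sampling multiple edges efficiently. RANDOM 2021. arXiv:2008.08032.
- [FK72] C. M. Fortuin, P. W. Kasteleyn. On the random-cluster model I. Physica 57, 1972.
- [Fri08] J. Friedman. A proof of Alon's second eigenvalue conjecture and related problems. Memoirs of the AMS 195, 2008.
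- [GKL+21] G. Gluch, M. Kapralov, S. Lattanzi, A. Mousavifar, C. Sohler. Spectral clustering oracles in sublinear time. SODA 2021.
- [GR02] O. Goldreich, D. Ron. Property testing in bounded degree graphs. Algorithmica 32, 2002.
- [KK26] M. Kapralov, E. Kochetkova. Sublinear time clustering: taming random walks in arbitrary noise. arXiv:2612.37239.
- [KKW26] M. Kapralov, E. Kochetkova, W. Wrzos-Kaminska. Spectral clustering in birthday paradox time. arXiv:2601.05883.
- [KS11] S. Kale, C. Seshadhri. An expansion tester for bounded degree graphs. SIAM J. Comput. 40, 2011.
- [NS10] A. Nachmias, A. Shapira. Testing the expansion of a graph. Inf. Comput. 208, 2010.
- [Pat08] J. Patarin. The "coefficients H" technique. Selected Areas in Cryptography 2008.
- [PS26] P. Peng, R. Shen. Testing for a large induced expander: sublinear algorithms and query lower bounds. arXiv:2611.04766.
- [ST18] S. Silwal, J. Tidor. Spectral methods for testing cluster structure of graphs. arXiv:1812.11564.
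- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 2012.

## A Proofs of Lemmas from Section 3

*Proof of Lemma 1.* As in [EMR21], we reach high-degree vertices through a stored random set. Let $d_0=\lceil\sqrt{\mu n}\rceil$. Draw a multiset $S$ of $\lceil\ell n/d_0\rceil$ uniform vertices and query their degrees. Define
$$\tilde d(x)=\begin{cases}\deg(x)&\text{if }\deg(x)\le d_0,\\ \frac n{|S|}\sum_{u\in S}A_{ux}&\text{otherwise,}\end{cases}\qquad \Gamma=\frac n{|S|}\sum_{u\in S}\deg(u).$$
If $\deg(x)>d_0$, then $\sum_{u\in S}A_{ux}$ has independent terms bounded by $4$ and mean $|S|\deg(x)/n\ge\ell$. So with high probability $\tilde d(x)\in[0.9,1.1]\deg(x)$ for all $x$. By Markov's inequality, $\Gamma\le\ell\,\mathrm{vol}(V)$ with probability at least $1-1/\ell$. Assume both events.

A *trial* does one of two things.

- With probability $nd_0/(nd_0+\Gamma)$, it picks a uniform vertex $x$. If $\deg(x)\le d_0$, it outputs $x$ with probability $\deg(x)/d_0$.
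- Otherwise it picks $u\in S$ with probability proportional to degree and a uniform entry $x$ of its adjacency list. It outputs $x$ if $\deg(x)>d_0$.

A trial costs $O(1)$ queries and outputs $x$ with probability $\tilde d(x)/(nd_0+\Gamma)$. Let $\tilde v=\sum_x\tilde d(x)$. Since $\mathrm{vol}(V)\ge n$, a trial succeeds with probability $\tilde v/(nd_0+\Gamma)\ge0.9/(d_0+\ell)$. Repeating until success samples from $\mathcal P=\tilde d/\tilde v$ at the stated cost.

Finally, run $\ell(d_0+\ell)$ trials and let $\hat v$ be $nd_0+\Gamma$ times the fraction that succeed. With high probability $\hat v\in[0.9,1.1]\tilde v$. Then $\mathcal P(x)/\pi(x)\in[0.81,1.21]$ for all $x$. ∎

*Proof of Lemma 6.* Write $Y=\sum_jY_j$, and let $\mathbf 1$ be the all-ones vector. We have $\|Y_j\|\le\alpha$ and, entrywise, $Y_jY_j^\top\mathbf 1\le\alpha Y_j\mathbf 1$. So $\sum_j\mathbb EY_jY_j^\top$ is symmetric and nonnegative with row sums at most $\alpha H$, and therefore has norm at most $\alpha H$. The same holds for $\sum_j\mathbb EY_j^\top Y_j$.

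Centering decreases these two matrices in the semidefinite order, and $\|Y_j-\mathbb EY_j\|\le2\alpha$. Fact 2(b) with $u=\sqrt{\alpha H\ell}\le H$ gives the norm bound with failure probability $2se^{-\Omega(\ell)}$.

Each row or column sum of $Y$ is a sum of independent terms in $[0,\alpha]$ with mean at most $H$. By the Chernoff bound it exceeds $2H$ with probability at most $e^{-H/(3\alpha)}\le e^{-\ell/3}$. A union bound completes the proof. ∎
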